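# A Continuum of Entailment Relations for Inclusion Dependencies with Repetitions on K-Databases

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\mathbb K$-database annotates its tuples with elements of a non-trivial positive commutative monoid $\mathbb K$. Hannula, Ismikhanov and Virtema proved that repetition-free inclusion dependencies, interpreted by the natural order, have exactly two entailment relations as $\mathbb K$ varies. We determine how far this dichotomy extends when attributes may be repeated. The weakly cancellative monoids still share one finitely axiomatised entailment relation, and so do the self-absorptive monoids. On every level of the absorption hierarchy between these classes there are continuum many. Each such level also contains a computable monoid for which entailment is $\Pi^0_1$-complete, and has neither a computably enumerable nor a $k$-ary axiomatisation. Both phenomena occur for positive commutative semirings. The lower bounds need only dependencies of arity at most three, of which just one has to repeat an attribute.

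## 1 Introduction

Annotated relations (Green, Karvounarakis, and Tannen 2007) give a common semantics to sets, bags, probability distributions and provenance. For any reasoning task, one can then ask which properties of the annotations affect the answer. For inclusion dependencies (INDs), Hannula, Ismikhanov, and Virtema (2026) showed that only one property does. If some non-zero element is absorbed by an element of the monoid, the three classical rules of Casanova, Fagin, and Papadimitriou (1984) are complete. Otherwise one further rule, weak symmetry, is needed. In particular, entailment is decidable over every such monoid, computable or not.

This dichotomy assumes that neither side of an IND lists an attribute twice. The assumption is often dropped in team semantics, and over ordinary relations little depends on it: two more rules handle repetitions, and implication remains PSPACE-complete (Mitchell 1983; Häggblom 2025). Over annotated relations, however, repetitions can express arithmetic.

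**Example 1** (Deals and deposits). Let the relations $\mathsf{Deal}(b,s)$, $\mathsf{Deposit}(b,s,p)$ and $\mathsf{Escrow}(b,s)$ be annotated with amounts of money, where $b,s,p$ stand for buyer, seller and payer. Both parties must deposit the value of their deal, and an escrow account must cover the deposits:

- (C1) $\mathsf{Deal}[b,s,b]\le \mathsf{Deposit}[b,s,p]$
- (C2) $\mathsf{Deal}[b,s,s]\le \mathsf{Deposit}[b,s,p]$
- (C3) $\mathsf{Deposit}[b,s]\le \mathsf{Escrow}[b,s]$

For two distinct parties, the account must hold at least *twice* the value of the deal.

**Our contributions.** Hannula et al. arrange monoids in a hierarchy that runs from the weakly cancellative to the self-absorptive ones. We count the entailment relations for INDs with repetitions on every level of it (Table 1).

| Level | Without repetitions (Hannula et al.) | With repetitions | Reference |
|---|---|---|---|
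| Weakly cancellative | one: classical rules and weak symmetry | one: Mitchell's rules and weak symmetry | Theorem 12 |
| Each intermediate level | one: classical rules | $2^{\aleph_0}$ | Theorem 17 |
| Self-absorptive | one: classical rules | one: Mitchell's rules | Theorem 12 |

*Table 1: Number of entailment relations on each level.*

Our main construction is a computable sequence of instances $(\Sigma_n,\tau)$, $n\ge3$, of arity at most three, whose answers are independent. Every pattern of yes and no answers is realised by some monoid on each intermediate level, and by some positive commutative semiring. Hence no countable family of proof systems covers all monoids, and some computable semiring has no effective complete proof system (Corollary 18).

A single dependency outside the repetition-free language is enough. It can be the equality constraint $E[A,B]\le E[A,A]$ or, instead, a unary key on a binary relation (Corollary 9).

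**Related work.** The axiomatisations for distributions (Hannula and Virtema 2022) and for semiring teams (Hirvonen 2026) also assume that INDs are repetition-free. Mitchell (1983) gave rules for repetitions over ordinary relations, and Häggblom (2025) isolated them and proved them complete even over two values. Our canonical database adapts that of Casanova et al. (1984).

Functional dependencies and INDs together are undecidable over ordinary relations (Mitchell 1983; Chandra and Vardi 1985). Our undecidability result concerns a language that is decidable over both sets and bags. Obtaining a continuum from an independent sequence is a standard method in logic (Jankov 1968). The use of commutative presentations as bounded counters is familiar from Mayr and Meyer (1982).

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$. Every monoid $\mathbb K=(K,\oplus,0)$ is non-trivial, commutative and *positive*, meaning that $a\oplus b=0$ implies $a=b=0$. Its *natural order* is the preorder in which $a\le b$ iff $a\oplus c=b$ for some $c$. By positivity, $a\le0$ only if $a=0$. The Boolean and bag monoids are $\mathbb B$ and $\mathbb N$. A semiring is *positive* if its additive monoid is positive and it has no zero divisors.

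We say that $b$ *absorbs* $a$, written $a\ll b$, if $a\oplus b\le b$. We use two immediate facts without comment:

- if $a'\le a\ll b\le b'$, then $a'\ll b'$;
- if $a\ll b$ and $a'\ll b$, then $a\oplus a'\ll b$.

The following properties are those of Hannula et al. (2026).

**Definition 2.** A monoid is *$k$-absorptive* ($k$A), for $k\ge1$, if it has elements $a_0\ne0,a_1,\dots,a_k$ with $a_i\oplus a_{i+1}=a_{i+1}$ for all $i<k$. It is *countably absorptive* (CA) if it has an infinite sequence of this kind. It is *self-absorptive* (SA) if $b\oplus b=b$ for some $b\neq0$, and *weakly cancellative* (WC) if it is not 1A.

These properties partition the monoids into *levels*. Besides WC and SA, there are the following *intermediate levels*:

- $k$A but not $(k+1)$A, one level for each $k\ge1$;
- $k$A for all $k$ but not CA;
- CA but not SA.

The *direct sum* of a family of monoids consists of the families of elements with finitely many non-zero components, added componentwise. Projecting to a non-zero component shows that a direct sum is $k$A, CA or SA iff one of its summands is.

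**Example 3.** Let $\mathbb T$ consist of $0$ and the monomials $r\omega^i$, for integers $r\ge1$ and $i\ge0$. Monomials are multiplied as usual, and are added by keeping the leading term of their sum. This is the positive semiring that records an optimal value together with its number of witnesses.

For non-zero $a,b$ we have $a\ll b$ iff $\deg a<\deg b$. Thus $\mathbb T$ is CA but not SA. For $k\geq 1$, the submonoid $\mathbb T_k$ of elements of degree at most $k$ is $k$A but not $(k+1)$A, while $\mathbb T_0=\mathbb N$. The direct sum of all $\mathbb T_k$ lies on the remaining intermediate level.

A *$\mathbb K$-relation* is a map from the tuples over a finite attribute set to $K$ whose *support*, the set of tuples with non-zero weight, is finite. A *$\mathbb K$-database* assigns a $\mathbb K$-relation to each name of a finite schema.

## 3 Inclusion Dependencies with Repetitions

For any sequence $\vec A$ of attributes of $R$, possibly empty or with repetitions, define the marginal
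$$R[\vec A](\vec a)=\bigoplus_{t(\vec A)=\vec a}R(t).$$
From now on, an *IND* is an expression $R[\vec A]\le S[\vec B]$ in which $\vec A$ and $\vec B$ have the same length, called the *arity*. It holds if $R[\vec A](\vec a)\le S[\vec B](\vec a)$ for every $\vec a$. For finite $\Sigma$, we write $\Sigma\models_{\mathbb K}\tau$ if all $\mathbb K$-databases satisfying $\Sigma$ satisfy $\tau$.

We call the first four rules of Table 2 *Mitchell's rules*. They are the rules listed by Häggblom (2025), written for several relations and with substitution in an equivalent one-premise form.

| Rule | Statement |
|---|---|
| Reflexivity | $R[\vec A]\le R[\vec A]$. |
| Transitivity | From $R[\vec A]\le S[\vec B]$ and $S[\vec B]\le U[\vec C]$ infer $R[\vec A]\le U[\vec C]$. |
| Rearrangement | From $R[A_1,\dots,A_n]\le S[B_1,\dots,B_n]$ infer $R[A_{i_1},\dots,A_{i_l}]\le S[B_{i_1},\dots,B_{i_l}]$, for arbitrary $i_1,\dots,i_l\in[n]$. |
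| Substitution | From $R[A,A']\le S[B,B]$ infer $R[\vec C,A]\le R[\vec C,A']$. |
| Weak symmetry | From $R[\vec A]\le S[\vec B]$ and $S[\emptyset]\le R[\emptyset]$ infer $S[\vec B]\le R[\vec A]$. |

*Table 2: Inference rules.*

**Proposition 4.** *Mitchell's rules are sound over every monoid. Weak symmetry is sound over $\mathbb K$ iff $\mathbb K$ is WC.*

*Proof.* Reflexivity and transitivity are clear. Each inequality in the conclusion of rearrangement is a sum of inequalities from its premise. By positivity, the premise of substitution forces $t(A)=t(A')$ on the support of $R$, which gives the conclusion.

For weak symmetry we follow Hannula et al. (2026, Proposition 7). Write $S[\vec B](\vec a)=R[\vec A](\vec a)\oplus c_{\vec a}$. By the second premise, the total weight of $R$ absorbs the sum of the $c_{\vec a}$. If $\mathbb K$ is WC, positivity now gives $c_{\vec a}=0$ for all $\vec a$. If $\mathbb K$ is not WC, the rule fails already without repetitions (ibid., Proposition 9). ∎

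**Proposition 5.** *If $\mathbb K$ is not SA, then Mitchell's rules are incomplete over $\mathbb K$.*

*Proof.* Add $\mathsf{Escrow}[b,s]\le\mathsf{Deal}[b,s]$ to (C1)–(C3). The value $x$ of a deal between distinct parties then satisfies $x\oplus x\oplus c=x$ for some $c$. So $x\oplus c$ is idempotent, and hence $x=0$. The four INDs therefore entail $\mathsf{Deal}[b,s]\le\mathsf{Deal}[b,b]$ over $\mathbb K$. This IND is not derivable, because the full relations over $\{0,1\}$ refute the entailment over $\mathbb B$. ∎

## 4 Weight Implications

We next identify a class of statements about monoids that can be translated into entailments between INDs. For $x,y,z\in K$, write $x\le_z y$ if there are $c,f\in K$ such that
$$x\le c\oplus f,\qquad c\le y,\qquad c\le z,\qquad f\ll z.$$
Informally, $x$ is below $y$ up to an error $f$ that $z$ absorbs.

**Definition 6.** A *weight implication* has a finite, linearly ordered set of variables, finitely many premises of the forms
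$$\text{(a) } x\le y,\qquad \text{(b) } x\oplus x\le y,\qquad \text{(c) } x\le_z y,$$
and one conclusion of form (a). In every premise and in the conclusion, $x$ must strictly precede $y$. In (c), $x$ must also precede or equal $z$. The implication is *valid* in $\mathbb K$ if every solution of the premises in $\mathbb K$ satisfies the conclusion.

**Lemma 7.** *A weight implication is valid in a direct sum iff it is valid in every summand.*

*Proof.* A condition of form (a), (b) or (c) holds in the sum iff it holds in each component, since witnesses can be taken to be $0$ in components where all variables vanish. A counterexample in the sum therefore projects to one in some summand. A counterexample in a summand extends by zeros to one in the sum. ∎

**Translation.** Let $\Phi$ be a weight implication. Take a relation $R_x(A,B)$ for each variable $x$, and fresh relations $U(A,B,C)$ and $V(A,B,C)$ for each premise that needs them. The set $\Sigma_\Phi$ contains the following INDs for each premise.

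| Premise | INDs |
|---|---|
| $x\le y$ | $R_x[A,B]\le R_y[A,B]$ |
| $x\oplus x\le y$ | $R_x[A,B,A]\le U[A,B,C]$; $\ R_x[A,B,B]\le U[A,B,C]$; $\ U[A,B]\le R_y[A,B]$ |
| $x\le_z y$ | $R_x[A,B,B]\le V[A,B,C]$; $\ U[A,B,C]\le V[A,B,C]$; $\ V[A,B]\le U[A,B]$; $\ U[A,C]\le R_y[A,B]$; $\ U[A,B]\le R_z[A,B]$ |

If the conclusion is $x\le y$, then $\Sigma_\Phi$ also contains
$$R_x[A,A]\le R_y[A,B],\tag{1}$$
and $\tau_\Phi$ is $R_x[A,B]\le R_y[A,B]$.

**Theorem 8.** *A weight implication $\Phi$ is valid in $\mathbb K$ iff $\Sigma_\Phi\models_{\mathbb K}\tau_\Phi$.*

*Proof.* ($\Rightarrow$) Consider a model of $\Sigma_\Phi$. At pairs $(\alpha,\alpha)$, the inequality required by $\tau_\Phi$ follows from (1). So fix constants $\alpha\ne\beta$, and give each variable $x$ the value $R_x(\alpha,\beta)$. It suffices to show that these values solve the premises.

Form (a) is immediate. For (b),
$$x\oplus x\le U(\alpha,\beta,\alpha)\oplus U(\alpha,\beta,\beta)\le U[A,B](\alpha,\beta)\le y.$$
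For (c), let $c=U(\alpha,\beta,\beta)$ and $w=U[A,B](\alpha,\beta)$, and choose $f$ with $V(\alpha,\beta,\beta)=c\oplus f$. The first IND gives $x\le c\oplus f$. The second and third give $w\oplus f\le V[A,B](\alpha,\beta)\le w$, so $f\ll w$. The last two give $c\le y$ and $c\le w\le z$. Hence $x\le_z y$.

($\Leftarrow$) Take a solution of the premises that violates the conclusion. Let $G$ be the sum of the values of all variables, and put $\delta_x=iG$ if $x$ is the $i$th variable. Then
$$\delta_x\oplus G\le\delta_y\quad\text{whenever $x$ strictly precedes $y$.}\tag{2}$$

We define a database over $\{0,1\}$, in which unlisted tuples have weight $0$. Put $R_x(0,1)=x$ and $R_x(0,0)=R_x(1,1)=\delta_x$. In the relations $U,V$ of a premise with left variable $x$, give $(0,0,0)$ and $(1,1,1)$ the weight $\delta_x$. For (b), also put $U(0,1,0)=U(0,1,1)=x$. The INDs for (a) and (b) then hold by the premises and (2).

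For (c), take witnesses $c,f$, write $z=c\oplus r$, and put
$$U(0,1,1)=c,\qquad V(0,1,1)=c\oplus f,\qquad U(0,1,0)=V(0,1,0)=r.$$
The first two INDs clearly hold, and the third reduces to $z\oplus f\le z$. The marginal $U[A,C]$ has the values $c$, $\delta_x\oplus r$ and $\delta_x$ at $(0,1)$, $(0,0)$ and $(1,1)$. So the fourth IND follows from $c\le y$, $r\le G$ and (2). The fifth holds because $U[A,B](0,1)=z$ and $\delta_x\le\delta_z$.

Finally, (1) follows from (2), and $\tau_\Phi$ fails at $(0,1)$. ∎

As usual, we evaluate a key on the support of a relation.

**Corollary 9.** *Let $E(A,B)$ be a fresh relation, and let $\varepsilon$ be either the IND $E[A,B]\le E[A,A]$ or the key $A\to B$ on $E$. From $\Phi$ one can compute a set $\Sigma'_\Phi$ of repetition-free INDs of arity at most three such that, for every $\mathbb K$, the implication $\Phi$ is valid in $\mathbb K$ iff $\Sigma'_\Phi\cup\{\varepsilon\}\models_{\mathbb K}\tau_\Phi$.*

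*Proof.* Only attributes of the relations $R_x$ are repeated in $\Sigma_\Phi$. Give each $R_x$ new attributes $D',D''$ for $D\in\{A,B\}$, and replace the second occurrence of a repeated $D$ by $D'$. If $\varepsilon$ is the IND, add $R_x[D,D']\le E[A,B]$. If it is the key, add $R_x[D'',D]\le E[A,B]$ and $R_x[D'',D']\le E[A,B]$.

In both cases $D$ and $D'$ agree on the support of $R_x$, so every model marginalises to a model of $\Sigma_\Phi$. Conversely, extend a model of $\Sigma_\Phi$ by copying $D$ into $D'$ and $D''$. For each constant $\alpha$ that occurs, let $E(\alpha,\alpha)$ be the sum of all weights in the original model, and let $E$ vanish elsewhere. This satisfies $\Sigma'_\Phi\cup\{\varepsilon\}$. Neither passage affects $\tau_\Phi$. ∎

## 5 Weakly Cancellative and Self-Absorptive Monoids

We first treat the two ends of the hierarchy. Fix a finite set $\Sigma$, and let *derivable* mean derivable from $\Sigma$ by Mitchell's rules, either with or without weak symmetry. Suppose that $\tau=R[\vec A]\le S[\vec B]$ is not derivable.

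For attributes $C,C'$ of a relation $U$, write $C\sim C'$ if $U[\vec D,C]\le U[\vec D,C']$ is derivable for every $\vec D$. This relation is reflexive and transitive. Taking $\vec D=C'$ and applying substitution shows that it is symmetric.

Choose a representative of each class. Replacing attributes by their representatives turns every IND into an interderivable one. Moreover, a counterexample over the representatives extends to the full schema by copying columns. We may therefore work with representatives only. Rearrangement and substitution then give:

$$\text{if } U[\vec C]\le V[\vec D]\text{ is derivable and }D_i=D_j,\text{ then }C_i=C_j.\tag{3}$$

**Canonical database.** As constants we use the attributes of $R$ and a further symbol $*$. We identify a tuple with the partial function obtained by deleting its $*$-entries. A $U$-tuple $p$ with domain $\{C_1,\dots,C_l\}$ is *admissible* if
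$$R[p(C_1),\dots,p(C_l)]\le U[C_1,\dots,C_l]$$
is derivable. Let $I$ be the ordinary database of all admissible tuples.

**Lemma 10.** *The database $I$ satisfies $\Sigma$ and violates $\tau$.*

*Proof.* Let $U[\vec C]\le V[\vec D]$ be in $\Sigma$, and let $p$ be an admissible $U$-tuple. By (3), there is a $V$-tuple $p'$ with $p'(\vec D)=p(\vec C)$ and with $*$ elsewhere. It is admissible by rearrangement and transitivity.

The identity tuple of $R$ is admissible and has projection $\vec A$ on $\vec A$. An admissible $S$-tuple $p$ with $p(\vec B)=\vec A$ would make $\tau$ derivable. ∎

The next lemma is proved in the appendix, by an explicit formula for the weights.

**Lemma 11.** *If weak symmetry is among the rules, then some $\mathbb N$-database with support $I$ satisfies $\Sigma$.*

**Theorem 12.** *Let $\mathbb K$ be a non-trivial positive commutative monoid. For INDs with repetitions over $\mathbb K$-databases:*

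1. *Mitchell's rules are sound and complete iff $\mathbb K$ is SA;*
2. *Mitchell's rules with weak symmetry are sound and complete iff $\mathbb K$ is WC.*

*Proof.* Propositions 4 and 5 give soundness and both "only if" directions. For completeness, suppose that $\tau$ is not derivable. In case 1, map the Boolean database $I$ into $\mathbb K$ by sending $1$ to a non-zero idempotent. In case 2, map the database of Lemma 11 into $\mathbb K$ by $k\mapsto kb$, for any $b\ne0$.

Both maps are monoid homomorphisms, so $\Sigma$ still holds. The support is still $I$, so at $\vec A$ the left side of $\tau$ is non-zero and the right side is zero. Hence $\tau$ fails. ∎

Both entailment relations are decidable, since one can enumerate proofs and counterexamples over $\mathbb B$ or $\mathbb N$.

## 6 Intermediate Monoids

We construct weight implications $\Phi_n$ and monoids $\mathbb P_m$, for $n,m\ge3$, such that $\Phi_n$ fails in $\mathbb P_m$ exactly when $n=m$. In this section we write $+$ for $\oplus$.

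### 6.1 The Implications and the Monoids

The variables of $\Phi_n$ are, in order,
$$x,\ c_{2n},\dots,c_1,\ z,\ z',\ y_n,\dots,y_1,\ y,\ u.$$
We also write $y_0$ for $y$ and $c_0$ for $y_n$. The conclusion is $x\le y$, and the premises are:

- (F1) $y_i+y_i\le y_{i-1}$ for $i\in[n]$;
- (F2) $z\le_z y$ and $z'\le_u y_1$;
- (F3) $c_i\le y$ for $i\in[2n]$;
- (F4) $c_i\le_z c_{i-1}$ for odd $i\in[2n]$, and $c_i\le_{z'}c_{i-1}$ for even $i\in[2n]$;
- (F5) $x\le_x c_{2n}$.

The ordering requirements of Definition 6 are met. By (F3) and (F5), every solution yields elements $c,f$ with
$$x\le c+f,\qquad c\le c_{2n}\le y,\qquad f\ll c+f.\tag{4}$$

**Lemma 13.** *Each $\Phi_n$ is valid in $\mathbb T$ and in every $\mathbb T_k$.*

*Proof.* In (4), either $f=0$ or $\deg f<\deg(c+f)$. In both cases $c+f=c$, so $x\le y$. ∎

Now fix $m\ge3$ and put $M=2^m$. Let $\mathbb P_m$ be the commutative monoid with generators $g,j,s,t,q,d,e$ and the following relations:

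- (R1) $s+t=q+d$;
- (R2) $g+j+t=g+j$;
- (R3) $Mg+3s=Mg+2s$;
- (R4) $g+mq+2e=g+mq+e$;
- (R5) $g+w+e=g+w$ for $w\in\{j,\ t,\ d,\ 2s,\ (m+1)q\}$;
- (R6) $(M+1)g+w=(M+1)g$ for $w\in\{j,s,t,q,d,e\}$.

The assignment that sends $g$ to $\omega$ and every other generator to $1$ respects these relations. It therefore defines a homomorphism $h_m\colon\mathbb P_m\to\mathbb T_1$ that sends only $0$ to $0$. Consequently $\mathbb P_m$ is non-trivial, positive and not 2A.

The idea is that a counterexample to $\Phi_n$ has to trigger (R4), for which $c_{2n}$ needs one copy of $g$ and $m$ copies of $q$. The copy of $g$ must survive $n$ halvings of at most $2^m$ copies, which forces $n\le m$. Copies of $q$ are made by (R1), with $s$ supplied by $z$ at odd steps and $t$ supplied by $z'$ at even steps. Every intermediate result must fit below $y$, which has room for one $s$ and no $t$. Two steps therefore make at most one $q$, which forces $n\ge m$.

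To make this precise, call a finite multiset of generators a *word*. Two words denote the same element iff one is obtained from the other by repeatedly replacing one side of a relation by the other. A word is *rigid* if it contains no side of any relation. A rigid word is the only word for its element. The elements below it are therefore its subwords, which are also rigid, and it absorbs only $0$.

Write $\#g$ for the number of copies of $g$ in a word, and likewise for the other generators. A sum of such counts is *invariant at $w$* if it has the same value on all words for $w$.

**Lemma 14.** *Let $w\in\mathbb P_m$. A count that is invariant at $w$ is no larger on any word for an element $a\le w$ than it is on $w$. Moreover, the following hold.*

| | Assumption on $w$ | Invariant at $w$ | Any word for an $f\ll w$ |
|---|---|---|---|
| (i) | none | $\#g$ | has no $g$ |
| (ii) | $\#g\le M$ | $\#j$ | has no $g$ or $j$ |
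| (iii) | $\#g<M$ | $\#s+\#q$ and $\#s+\#d$ | uses only $t,e$ |
| (iv) | $\#g\le M$ and $\#j=0$ | $\#t+\#q$ and $\#t+\#d$ | uses only $s,e$ |
| (v) | $\#g=0$ | the length | is empty |

*Proof.* Any word for $a\le w$ extends to a word for $w$, which proves the first claim. Applied to $f+w\le w$, it shows that the counts invariant at $w$ vanish on every word for $f\ll w$. The last column thus follows from the invariants.

All relations preserve $\#g$. If $\#g\le M$, then (R6) never applies, and the other relations preserve $\#j$. In (iii), (R3) does not apply either, and in (iv), (R2) does not. In both cases the remaining relations preserve the listed counts. In (v), only (R1) applies. ∎

### 6.2 Independence

**Lemma 15.** *The implication $\Phi_m$ is not valid in $\mathbb P_m$.*

*Proof.* Choose the values
$$y=Mg+mq+s,\qquad y_i=2^{m-i}g\ \ (i\in[m]),\qquad u=(M+1)g,$$
$$z=y+s,\qquad z'=y_1+j+mq+s,\qquad x=g+mq+e,$$
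$$c_{2k}=g+kq\ \ (0\le k\le m),\qquad c_{2k+1}=g+kq+s\ \ (0\le k<m).$$
Premises (F1) and (F3) are immediate. In each remaining premise, take the witness $c$ to be the right-hand side. It is always a subword of the subscript. The errors $f$ are as follows.

- For $z\le_z y$ and the odd steps of (F4), take $f=s$. Here $s\ll z$ by (R3).
- For $z'\le_u y_1$, take $f=j+mq+s$. Here $f\ll u$ by (R6).
- For the even steps of (F4), take $f=t$. Here $t\ll z'$ by (R2), and $c_{2k+1}+t=c_{2k+2}+d$ by (R1).
- For (F5), take $f=e$. Here $e\ll x$ by (R4).

The word $y$ is rigid and contains no $e$, so $x\not\le y$. ∎

**Lemma 16.** *If $n,m\ge3$ and $n\ne m$, then $\Phi_n$ is valid in $\mathbb P_m$.*

*Proof.* Take a solution of the premises and $c,f$ as in (4), and fix a word for $f$. If $f\ll y$, then $x\le y+f\le y$, as required. Assume for a contradiction that $y$ does not absorb $f$. In particular, $f\ne0$. Roman numerals refer to Lemma 14.

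**Step 1: $n<m$.** By (i), $f$ has no $g$. Hence $\#g(y)\le M$, since otherwise $y$ would absorb $f$ by (R6). Also by (i), any condition $a\le_w b$ implies $\#g(a)\le\#g(b)$. The premises therefore give
$$\#g(z)\le M,\qquad \#g(z')\le M/2,\qquad \#g(c)\le\#g(c_{2n})\le\dots\le\#g(c_0)\le M/2^n.$$
Since $0\ne f\ll c+f$, item (v) gives $\#g(c)\ge1$. Thus $2^n\le M$, and so $n<m$. Furthermore, $y$ contains $g$, and $f$ uses only $t,e$ by (iii).

**Step 2: $y$ is rigid.** If $y$ contained $j$, it would absorb $t$ and $e$ by (R2) and (R5), and hence absorb $f$. So $\#j(y)=0$, and then $\#j(c+f)=0$. By (iv), $f$ has no $t$, so it is a non-zero multiple of $e$. It follows that $y$ does not absorb $e$.

Fix a word for $y$. By (R5), it contains none of $j,t,d$, at most one $s$, and at most $m$ copies of $q$. By (R4), it does not contain $g+mq+e$. As also $\#g(y)\le M$, this word is rigid. In particular, $c$ and all $c_i$ are subwords of $y$. By (F1), so is $2^nc_0$, which gives $\#q(c_0)\le m/2^n$.

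**Step 3: $\#q(c)<m$.** By (F2), $z\le y+f'$ for some $f'\ll z$. By (ii), $f'$ has no $g$ or $j$, and hence $\#j(z)=0$.

For $i\in[2n]$, premise (F4) gives $c_i\le b_i+f_i$, where $b_i$ is a subword of $c_{i-1}$ and $f_i$ is absorbed by $z$ or $z'$. Note that $b_i$ has no $j$, no $t$ and at most one $s$.

- If $i$ is odd, then $f_i\ll z$ uses only $s,e$ by (iv). Again by (iv), $\#t+\#q$ is invariant at $b_i+f_i$. Hence $\#q(c_i)\le\#q(b_i)\le\#q(c_{i-1})$.
- If $i$ is even, then $f_i\ll z'$ uses only $t,e$ by (iii). Again by (iii), $\#s+\#q$ is invariant at $b_i+f_i$. Hence $\#q(c_i)\le\#q(b_i)+\#s(b_i)\le\#q(c_{i-1})+1$.

Consequently $\#q(c)\le m/2^n+n$. This is less than $m$, because $n+1<2^n$ gives
$$m(1-2^{-n})\ge(n+1)(1-2^{-n})>n.$$

**Step 4: the contradiction.** The word $c+f$ contains none of $j,t,d$, at most one $s$, fewer than $m$ copies of $q$, and at most $M$ copies of $g$. It is therefore rigid and absorbs only $0$. This contradicts $0\ne f\ll c+f$. ∎

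### 6.3 Main Theorem: Intermediate Monoids

Let $\Sigma_n=\Sigma_{\Phi_n}$, and let $\tau$ be $R_x[A,B]\le R_y[A,B]$. The set $\Sigma_n$ consists of $O(n)$ INDs of arity at most three, over relations with at most three attributes.

**Theorem 17.** *For every intermediate level and every $X\subseteq\{3,4,\dots\}$, there is a countable positive commutative monoid $\mathbb K$ on that level, with antisymmetric natural order, such that for all $n\ge3$,*
$$\Sigma_n\models_{\mathbb K}\tau\iff n\notin X.$$
*On the level "CA but not SA", $\mathbb K$ can be chosen as the additive monoid of a positive commutative semiring. Hence each intermediate level, and the class of positive commutative semirings, gives exactly $2^{\aleph_0}$ entailment relations for INDs with repetitions.*

*Proof.* Identify $a$ and $b$ in $\mathbb P_m$ whenever $a\le b\le a$. This is a congruence, and the quotient $\mathbb K_m$ has an antisymmetric natural order. The quotient map preserves and reflects $\le$, so the same weight implications are valid in both monoids. Since the order of $\mathbb T_1$ is antisymmetric, $h_m$ factors through $\mathbb K_m$. Thus $\mathbb K_m$ is positive and not 2A.

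Let $\mathbb H$ be the monoid of Example 3 on the given level. Let $\mathbb K$ be the direct sum of $\mathbb H$ and all $\mathbb K_m$ with $m\in X$. Then $\mathbb K$ lies on the same level as $\mathbb H$. By Lemmas 7, 13, 15 and 16, $\Phi_n$ is valid in $\mathbb K$ iff $n\notin X$. Theorem 8 gives the displayed equivalence.

For the semiring, take $\mathbb H=\mathbb T$. Adding the identity on $\mathbb T$ and the maps $h_m$ gives a homomorphism $h\colon\mathbb K\to\mathbb T$ that sends only $0$ to $0$. Define $a\circ b=h(a)h(b)$, regarded as an element of the summand $\mathbb T$. This product is commutative, distributes over addition and has no zero divisors. It is associative because $h(a\circ b)=h(a)h(b)$.

Adjoin a unit in the standard way, by equipping $\mathbb N\times\mathbb K$ with componentwise addition and
$$(k,a)(l,b)=(kl,\ kb+la+a\circ b).$$
The result is a commutative semiring. If both factors are non-zero, then so is one of the four products on the right, and hence the semiring is positive. Additively, we have only added the summand $\mathbb T_0$, which changes neither the level nor the validity of any $\Phi_n$.

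Different sets $X$ give different entailment relations. There cannot be more than $2^{\aleph_0}$, since there are only countably many instances. ∎

Call a monoid or semiring *computable* if its elements can be coded so that the operations are computable and equality and $\le$ are decidable. Following Casanova et al. (1984), a *$k$-ary axiomatisation* is a sound and complete set of rules with at most $k$ premises each, where derivations stay within the given schema. The set of rules need not be decidable.

**Corollary 18.** *Every intermediate level contains a computable monoid $\mathbb K$ such that, for INDs with repetitions:*

1. *entailment over $\mathbb K$ is $\Pi^0_1$-complete, already in arity at most three;*
2. *no computably enumerable proof system is sound and complete over $\mathbb K$;*
3. *there is no $k$-ary axiomatisation over $\mathbb K$, for any $k$.*

*Some computable positive commutative semiring has the same three properties.*

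*Proof.* Apply Theorem 17 to a $\Sigma^0_1$-complete set $X$, and index the summands $\mathbb K_m$ by a computable injective enumeration of $X$. We have $a\le b$ in $\mathbb P_m$ iff the word $b$ can be rewritten into a word containing $a$. This is an instance of coverability in Petri nets, which is decidable (Karp and Miller 1969). So the order, and hence equality, of $\mathbb K_m$ is decidable uniformly in $m$. The monoids and the semiring constructed above are therefore computable.

Non-entailment is computably enumerable, since finite counterexamples can be listed and checked. The complement of $X$ reduces to entailment by Theorem 17. This proves 1, and 2 follows.

For 3, note that the meaning of $R[\vec A]\le S[\vec B]$ depends only on $R$, $S$ and the set of pairs $(A_i,B_i)$. Identify INDs that agree in these data. Over relations with at most three attributes, there are then only finitely many rules with at most $k$ premises, up to renaming. Those that are sound over $\mathbb K$ form a finite table. If a $k$-ary axiomatisation existed, closing $\Sigma_n$ under this table would decide whether $\Sigma_n\models_{\mathbb K}\tau$. This would decide $X$, which is impossible. ∎

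By Corollary 9, the continuum and the $\Pi^0_1$-hardness also hold for repetition-free INDs of arity at most three together with one fixed equality constraint, or together with one fixed unary key.

## 7 Conclusion

For repetition-free INDs, the absorption level of a monoid determines entailment. Once repetitions are allowed, this remains true on exactly two levels, the weakly cancellative and the self-absorptive. On every other level there are continuum many entailment relations, and entailment can be undecidable even for a computable monoid.

Our lower bounds use ternary INDs, several relations with possibly different total weights, and specially constructed monoids whose natural order is not total. We leave open the number of entailment relations for binary INDs, for balanced databases (where all relations have the same total weight), and for totally ordered monoids.

## A Proof of Lemma 11

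Recall that tuples are partial functions. We order them by extension and write $|p|$ for the size of the domain of $p$. Let $\ell$ bound the number of attributes of a relation, and let $N$ exceed the number of tuples in $I$.

In each relation, put $w(p)=N^{\ell-|p|}$ if $p$ is admissible, and $w(p)=0$ otherwise. Define
$$\mu(p)=\sum_{p'\supseteq p}(-1)^{|p'|-|p|}\,w(p').$$
Restrictions of admissible tuples are admissible, so $\mu(p)=0$ if $p$ is not admissible. If $p$ is admissible, the sum consists of $w(p)$ and fewer than $N$ further non-zero terms, each of absolute value at most $w(p)/N$. Hence $\mu(p)>0$, and $\mu$ is an $\mathbb N$-database with support $I$. Inclusion–exclusion gives
$$\sum_{p'\supseteq p}\mu(p')=w(p).\tag{5}$$

Write $U\preceq V$ if $U[\emptyset]\le V[\emptyset]$ is derivable, and let $r(V)$ be the number of names $U$ in the schema with $U\preceq V$. Let $L\geq 1$ be an integer bounding the total $\mu$-weight of each relation. Multiply all weights in each relation $V$ by $L^{r(V)}$. We show that the result satisfies every IND $U[\vec C]\le V[\vec D]$ in $\Sigma$. Note that $U\preceq V$ by rearrangement.

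**Case 1: $V\preceq U$.** Then $r(U)=r(V)$, and the inverse IND is derivable by weak symmetry. Applying (3) in both directions gives $C_i=C_j$ iff $D_i=D_j$. After deleting duplicate positions, we may thus assume that both sides are repetition-free.

By rearrangement and transitivity, a partial function on $\vec C$ is admissible iff its copy on $\vec D$ is. So $w$ agrees on the two. By (5), the marginal $\nu$ of $\mu$ on $\vec C$ satisfies $\sum_{p'\supseteq p}\nu(p')=w(p)$, where $p,p'$ now range over partial functions on $\vec C$. These equations determine $\nu$, by downward induction on $|p|$. The same equations determine the marginal on $\vec D$. Hence the two marginals are equal.

**Case 2: $V\not\preceq U$.** Then $r(V)\ge r(U)+1$. Every value of $U[\vec C]$ is at most $L^{r(U)+1}$. Where it is non-zero, Lemma 10 shows that the corresponding value of $V[\vec D]$ is non-zero, and therefore at least $L^{r(V)}$. So the IND holds. ∎
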